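\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of the Control-Limit Theorem\\ for Robust Remanufacturing Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the robust remanufacturing model of Zhu, Xiang, Zhao and Shi, in which deterioration is irreversible, rewards decline with wear, and transition probabilities lie in stochastically ordered Kullback--Leibler or interval ambiguity sets. Their main theorem says that it is optimal to operate up to a control limit, and then to remanufacture or scrap according to whether the number of past remanufacturings is below a threshold. We give a short proof under their hypotheses, for both kinds of ambiguity set. It uses no duality, no formula for a worst-case distribution and no induction on value iterates. The control limit comes from a one-step look-ahead rule, and the scrapping threshold comes from a coupling. The threshold must be allowed to be infinite, as a two-condition example shows. The proof also yields a formula for the control limit, from which the authors' other structural theorems follow, two of their assertions under weaker hypotheses.
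\end{abstract}

\section{Introduction}

Remanufacturing returns a worn product to service while keeping much of the material and energy invested in it. Each cycle, however, leaves the product somewhat less durable. An operator must therefore decide when to interrupt operation, and whether to remanufacture or scrap at that point. Both decisions depend on deterioration probabilities that are known only through data.

Zhu et al.\ (2021) model this problem as a robust Markov decision process. Their main result is that an optimal policy is described by a control limit $s_k$ on the condition of a unit that has been remanufactured $k$ times, together with a threshold $k^*$ at which scrapping replaces remanufacturing. They prove it separately for Kullback--Leibler (KL) sets and interval sets (their Theorems 1 and 3). For KL sets they derive the Lagrangian dual of the inner problem and carry it through two inductions on value iterates. For interval sets they solve the inner problem in closed form, verify that the resulting matrices are stochastically ordered, and repeat the inductions.

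The inner problem need not be solved at all. For fixed $k$, intervening has a value $C_k$ that does not depend on the condition. Postponing the intervention by one period earns the operating reward and loses $(1-\beta)C_k$ to discounting, wherever the unit moves. Since the reward can only fall, this comparison determines the control limit. The shape of the ambiguity sets matters only when different values of $k$ are compared. There it suffices to show that any transition law available to the adversary in one state can be matched by a worse one in every worse state.

This paper makes three contributions, all under the monotonicity and irreversibility hypotheses of Zhu et al., which are restated as Assumptions \ref{a:rect}--\ref{a:reward}.
\begin{itemize}
\item We prove the control-limit theorem for both kinds of ambiguity set in about a page (Appendices A.1--A.4). The only outside results used are Jensen's inequality and, to define the value function, the contraction principle.
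\item We show that $s_k$ is the first condition at which the reward is at most $(1-\beta)C_k$. This part needs no stochastic ordering and holds for ambiguity sets of any shape that respect irreversibility.
\item We recover their Theorems 2, 4 and 5 from this formula. The reward gap required in Theorems 2(a) and 4(a) shrinks by the factor $1-\beta$, and the hypothesis on self-transitions in Theorem 5(a) disappears.
\end{itemize}
One correction to the original statement is needed. It asserts a finite $k^*$, whereas its proof shows only that scrapping, once optimal, stays optimal as $k$ grows. Scrapping may in fact never be optimal (Example \ref{ex:infinite}). We therefore allow $k^*=\infty$, and show that this occurs only when scrapping is optimal in no state.

Section \ref{s:lit} discusses earlier work and the origin of our tools. Section \ref{s:model} states the model, and Section \ref{s:structure} presents the structural results. Section \ref{s:examples} gives examples, and Section \ref{s:end} concludes. Proofs are in the Appendix.

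\section{Literature Review}\label{s:lit}

We draw on two bodies of work, one on the timing of replacement and one on sequential decisions under ambiguity.

\subsection{Remanufacturing and Replacement Planning}

Control-limit rules for Markovian deterioration go back to Derman (1963), who derived them from a stochastically monotone transition matrix. Kurt and Kharoufeh (2010) study a system whose deterioration also depends on the number of completed repairs. The model and theorem considered here are due to Zhu et al.\ (2021). Our numbering and comparisons refer to their arXiv text; we have not examined the proofs in the journal version (Zhu et al., 2023). Other robust maintenance models include those of Kim (2016), with partial observations, and Shahri Majarshin et al.\ (2025), with likelihood and KL sets.

A second classical route to threshold rules is the monotone case of optimal stopping (Chow and Robbins, 1961). If the set of states in which stopping beats one more step cannot be left, then under mild conditions one should stop on entering it. Aven and Bergman (1986) use this type of reasoning for replacement problems. Proposition \ref{p:look} applies the same idea to the robust model, where the one-step comparison turns out not to involve the adversary.

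\subsection{Sequential Decision-Making under Ambiguity}

Iyengar (2005) and Nilim and El Ghaoui (2005) establish dynamic programming for rectangular ambiguity sets and give the dual form of the KL inner problem. Quoting that formula would shorten the KL half of the original proof, which would still rest on strong duality. Riedel (2009) develops optimal stopping with multiple priors. B\"auerle and M\"uller (2006) study the consistency of risk measures with stochastic orders, and B\"auerle and Glauner (2020) connect robust Markov decision processes with risk measures and use stochastic orders to identify the adversary's choice.

The ingredients of Lemma \ref{l:match} are also known. Its KL case combines the quantile coupling (see M\"uller and Stoyan, 2002) with the usual Jensen proof of the data-processing inequality (Kullback and Leibler, 1951; Csisz\'ar, 1967). Its interval case rests on the existence of a stochastically largest member of an interval set. That member appears in Givan et al.\ (2000), in Haddad and Pekergin (2009), and in Lemma A.1 of Zhu et al., whose proof also moves mass upward. We select it by maximizing the mean and never compute it. Our contribution is to assemble these tools into a shorter proof, and we prove each of these steps in full.

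\section{Robust Remanufacturing Planning Problem}\label{s:model}

A state is a pair $x=(s,k)$. Here $s\in\cS=\{0,\dots,S\}$ is the condition of the unit, with larger values worse, and $k\in\cK=\{0,1,\dots\}$ counts past remanufacturings. Action 0 (wait) earns $r(s,k)$, the operating gain net of carbon cost, after which an adversary chooses the law of the next condition from a set $\cU_x$. Action 1 (remanufacture) costs $c_r$ and leads to $(0,k+1)$. Action 2 (scrap) pays $c_s$ and ends the process. The discount factor is $\beta\in(0,1)$.

\begin{assumption}[Rectangularity and irreversibility]\label{a:rect}
The ambiguity set is a product of nonempty sets $\cU_x$ of probability vectors on $\cS$. Every member of $\cU_{(s,k)}$ is supported on $\{s,\dots,S\}$.
\end{assumption}

Both parts are standing assumptions in Section 3 of Zhu et al. Their model is the recursion
\begin{equation}\label{e:bellman}
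V(x)=\max_{a\in\{0,1,2\}}w(x;a),\qquad
w(s,k;a)=
\begin{cases}
r(s,k)+\beta\displaystyle\inf_{p\in\cU_{(s,k)}}\sum_j p(j)V(j,k), & a=0,\\
-c_r+\beta V(0,k+1), & a=1,\\
c_s, & a=2.
\end{cases}
\end{equation}
Assumption \ref{a:reward} below makes $r$ bounded above, and the maximum is at least $c_s$. The right-hand side therefore maps bounded functions to bounded functions. It is a $\beta$-contraction in the supremum norm, so \eqref{e:bellman} has a unique bounded solution $V$. As in Zhu et al., an action is \emph{optimal} if it attains the maximum. We write
\[
R_k=-c_r+\beta V(0,k+1),\qquad C_k=\max\{R_k,c_s\},
\]
so that $V(s,k)=\max\{w(s,k;0),C_k\}$.

\subsection{Ambiguity Sets}

\textbf{KL sets.} Let $\phi(z)=z\log z$, with $\phi(0)=0$. Given nominal laws $\hat p_x$ and a common radius $\theta\ge0$, set
\[
\cU_x=\{p: D(p\|\hat p_x)\le\theta\},\qquad
D(p\|\hat p)=\sum_{j:\,\hat p(j)>0}\hat p(j)\,\phi\Big(\frac{p(j)}{\hat p(j)}\Big),
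\]
where $D(p\|\hat p)=\infty$ if $p$ has mass outside the support of $\hat p$.

\medskip\noindent
\textbf{Interval sets.} Given bounds $0\le\underline p_x\le\bar p_x$, set
\[
\cU_x=\Big\{p:\ \underline p_x\le p\le\bar p_x,\ \sum_jp(j)=1\Big\}.
\]
Any bounds that describe the set may be used, including the tightened bounds of Zhu et al.

\section{Structure of the Optimal Robust Policy}\label{s:structure}

We first decide when to intervene, and then which intervention to make. The hypotheses are expressed through two orders.

\begin{definition}
(a) For states, $(s,k)\le(t,l)$ means $s\le t$ and $k\le l$. (b) For probability vectors, $p\preceq q$ means $\sum_{j\ge i}p(j)\le\sum_{j\ge i}q(j)$ for all $i\in\cS$.
\end{definition}

If $p\preceq q$, there are random variables $X\le Y$ with laws $p$ and $q$. Indeed, take $Z$ uniform on $(0,1)$, let $X=\max\{i:\sum_{j\ge i}p(j)\ge Z\}$, and define $Y$ from $q$ with the same $Z$. We call such a pair an \emph{ordered coupling}.

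\begin{assumption}\label{a:order}
One of the following holds.
\begin{itemize}
\item[(KL)] The $\cU_x$ are KL sets, and $\hat p_x\preceq\hat p_y$ whenever $x\le y$.
\item[(IM)] The $\cU_x$ are interval sets, and for all $x\le y$ and $i\in\cS$,
\[
\sum_{j<i}\underline p_y(j)\le\sum_{j<i}\underline p_x(j),\qquad
\sum_{j\ge i}\bar p_y(j)\ge\sum_{j\ge i}\bar p_x(j).
\]
\end{itemize}
\end{assumption}

Zhu et al.\ impose these inequalities one coordinate at a time, in their Assumption 2 and their conditions (10)--(13). Passing from $(s,k)$ to $(t,l)$ through $(t,k)$ gives the form above. The next assumption follows from their Assumption 3.

\begin{assumption}\label{a:reward}
(a) $r(x)\ge r(y)$ whenever $x\le y$. (b) $r(S,0)<(1-\beta)c_s$.
\end{assumption}

\subsection{Remanufacturing Planning with General Ambiguity Sets}

The decision to intervene can be settled without Assumption \ref{a:order}.

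\begin{proposition}\label{p:look}
Under Assumptions \ref{a:rect} and \ref{a:reward}(a), in every state,
\[
w(s,k;0)>C_k\quad\Longleftrightarrow\quad r(s,k)>(1-\beta)C_k .
\]
\end{proposition}
\begin{proof}See Appendix A.1.\end{proof}

Thus the unit should run for as long as its reward exceeds the cost of delaying the intervention. Ambiguity affects this decision only through the number $C_k$. In particular, a control limit exists even when the estimated transition matrix is not stochastically monotone, or when each row has its own KL radius.

\subsection{Remanufacturing Planning with KL and Interval Ambiguity Sets}

To choose between the two interventions we need to know how $R_k$ varies with $k$. The next lemma is the only place where the form of the ambiguity sets enters.

\begin{lemma}\label{l:match}
Under Assumptions \ref{a:rect} and \ref{a:order}, if $x\le y$ and $p\in\cU_x$, then $p\preceq q$ for some $q\in\cU_y$.
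\end{lemma}
\begin{proof}See Appendix A.2.\end{proof}

The lemma implies that the largest violation of monotonicity by $V$ is at most $\beta$ times itself. This treats both coordinates and both kinds of set at once.

\begin{proposition}\label{p:mono}
Under Assumptions \ref{a:rect}, \ref{a:order} and \ref{a:reward}(a), $V(x)\ge V(y)$ whenever $x\le y$.
\end{proposition}
\begin{proof}See Appendix A.3.\end{proof}

The two propositions give Theorems 1 and 3 of Zhu et al., with both thresholds identified.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:rect}--\ref{a:reward}, define
\begin{equation}\label{e:limits}
s_k=\min\{s\in\cS: r(s,k)\le(1-\beta)C_k\},\qquad
k^*=\min\{k\in\cK: R_k\le c_s\},
\end{equation}
with $\min\emptyset=\infty$. Then $s_k\in\cS$ for every $k$, and the following policy is optimal:
\[
a(s,k)=
\begin{cases}
0 & \text{if } s<s_k,\\
1 & \text{if } s\ge s_k \text{ and } k<k^*,\\
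2 & \text{if } s\ge s_k \text{ and } k\ge k^*.
\end{cases}
\]
Moreover, $k^*$ is finite if and only if scrapping is optimal in some state.
\end{theorem}
\begin{proof}See Appendix A.4.\end{proof}

By the last assertion, the theorem supplies a finite $k^*$ in every instance where the original statement is true. We next describe how the control limit moves with $k$, and give a test for finiteness in terms of the data.

\begin{theorem}\label{t:k}
Under Assumptions \ref{a:rect}--\ref{a:reward}, let $k\in\cK$ and $\Delta=\beta r(0,0)/(1-\beta)-\beta c_s$.
\begin{itemize}
\item[(a)] If $r(s_k,k)-r(s_k,k+1)\ge(1-\beta)\Delta$, then $s_{k+1}\le s_k$.
\item[(b)] If $k\ge k^*$, then $s_k=\min\{s:r(s,k)\le(1-\beta)c_s\}$ and $s_{k+1}\le s_k$.
\item[(c)] If $c_r,c_s\ge0$ and $\beta r(0,k+1)\le(1-\beta)(c_r+c_s)$, then $k^*\le k$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix A.5.\end{proof}

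Parts (a) and (b) contain Theorems 2 and 4 of Zhu et al. Their hypothesis is a reward gap of at least $\Delta$. Since the gap is nonnegative, it is then at least $(1-\beta)\Delta$.

\subsection{Sensitivity Analysis}

Formula \eqref{e:limits} reduces the comparison of two policies to a comparison of two value functions.

\begin{theorem}\label{t:sens}
Let instances 1 and 2 satisfy Assumptions \ref{a:rect}--\ref{a:reward} with the same $r,c_r,c_s,\beta$, and let $\cU^1_x\subseteq\cU^2_x$ for all $x$. Their thresholds \eqref{e:limits} satisfy
\begin{itemize}
\item[(a)] $s^1_k\le s^2_k$ for all $k$;
\item[(b)] $s^1_k=s^2_k$ for all $k\ge k_1^*$;
\item[(c)] $k_2^*\le k_1^*$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix A.6.\end{proof}

Theorem 5 of Zhu et al.\ obtains (a) for $k<k_1^*$ when a certain worst-case self-transition probability is zero, and has an inequality in (b). More ambiguity can thus cause scrapping after fewer remanufacturings. Once both instances scrap, however, they do so in exactly the same conditions.

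\section{Numerical Examples}\label{s:examples}

The first two examples mark the limits of Theorem \ref{t:main}. Their values can be checked by substitution in \eqref{e:bellman}.

\begin{example}[$k^*$ can be infinite]\label{ex:infinite}
Take $S=1$, $\beta=1/2$, $c_r=c_s=1$, and $r(0,k)=8$, $r(1,k)=0$ for all $k$. Let every $\cU_x$ consist of the point mass at condition 1. This is both an interval set and a KL set of any radius, and all hypotheses of Zhu et al.\ hold. The solution is $V(0,k)=10$ and $V(1,k)=4$. In state $(1,k)$, waiting, remanufacturing and scrapping are worth $2$, $4$ and $1$. Remanufacturing is therefore the only optimal action there for every $k$, and no finite $k^*$ works.
\end{example}

\begin{example}[The threshold in $k$ needs an ordering hypothesis]
Modify Example \ref{ex:infinite} by taking $c_r=6$ and making condition 0 absorbing for $k\ge2$. Only Assumption \ref{a:order} fails. Now $V(0,k)=16$ for $k\ge2$ and $V(0,1)=9$, so $R_0=-3/2<c_s<2=R_1$. The only optimal actions are to scrap in $(1,0)$ and to remanufacture in $(1,1)$.
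\end{example}

\begin{example}[Turbofan cost data]
The experiments of Zhu et al.\ use seven conditions, $r(s,k)=3-(s+k)/2$, $c_r=2$, $c_s=1/2$ and $\beta=0.9$. With $\cS=\{0,\dots,6\}$ and any ambiguity sets satisfying Assumptions \ref{a:rect} and \ref{a:order}, Theorem \ref{t:k} gives $k^*\le5$, and $s_k=\max\{6-k,0\}$ for $k\ge k^*$.
\end{example}

\section{Conclusion and Future Work}\label{s:end}

The control-limit theorem has two separate causes. Irreversible deterioration and declining rewards produce the limit on the condition, whatever the shape of the ambiguity sets. Stochastic ordering of the sets produces the threshold, possibly infinite, on the number of remanufacturings. Neither step requires the solution of the adversary's problem.

The formula for the control limit relies on $c_r$ and $c_s$ being independent of the condition. Without this, the one-step comparison involves the adversary. It would be useful to know for which condition-dependent costs a look-ahead rule remains optimal.

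\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aven, T., and Bergman, B. (1986). Optimal replacement times: a general set-up. \emph{Journal of Applied Probability} 23, 432--442.
\item B\"auerle, N., and Glauner, A. (2020). Distributionally robust Markov decision processes and their connection to risk measures. arXiv:2007.13103.
\item B\"auerle, N., and M\"uller, A. (2006). Stochastic orders and risk measures: consistency and bounds. \emph{Insurance: Mathematics and Economics} 38, 132--148.
\item Chow, Y. S., and Robbins, H. (1961). A martingale system theorem and applications. \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability} 1, 93--104.
\item Csisz\'ar, I. (1967). Information-type measures of difference of probability distributions and indirect observations. \emph{Studia Scientiarum Mathematicarum Hungarica} 2, 299--318.
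\item Derman, C. (1963). On optimal replacement rules when changes of state are Markovian. In R. Bellman (ed.), \emph{Mathematical Optimization Techniques}. University of California Press.
\item Givan, R., Leach, S., and Dean, T. (2000). Bounded-parameter Markov decision processes. \emph{Artificial Intelligence} 122, 71--109.
\item Haddad, S., and Pekergin, N. (2009). Using stochastic comparison for efficient model checking of uncertain Markov chains. \emph{Proceedings of QEST 2009}.
\item Iyengar, G. N. (2005). Robust dynamic programming. \emph{Mathematics of Operations Research} 30, 257--280.
\item Kim, M. J. (2016). Robust control of partially observable failing systems. \emph{Operations Research} 64, 999--1014.
\item Kullback, S., and Leibler, R. A. (1951). On information and sufficiency. \emph{Annals of Mathematical Statistics} 22, 79--86.
\item Kurt, M., and Kharoufeh, J. P. (2010). Optimally maintaining a Markovian deteriorating system with limited imperfect repairs. \emph{European Journal of Operational Research} 205, 368--380.
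\item M\"uller, A., and Stoyan, D. (2002). \emph{Comparison Methods for Stochastic Models and Risks}. Wiley.
\item Nilim, A., and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research} 53, 780--798.
\item Riedel, F. (2009). Optimal stopping with multiple priors. \emph{Econometrica} 77, 857--908.
\item Shahri Majarshin, S., Marandi, A., Fecarotti, C., and van Houtum, G.-J. (2025). A data-driven robust approach to a problem of optimal replacement in maintenance. Preprint, Optimization Online.
\item Zhu, Z., Xiang, Y., Zhao, M., and Shi, Y. (2021). Robust remanufacturing planning with parameter uncertainty. arXiv:2103.09901.
\item Zhu, Z., Xiang, Y., Zhao, M., and Shi, Y. (2023). Data-driven remanufacturing planning with parameter uncertainty. \emph{European Journal of Operational Research}.
\end{list}
\endgroup

\section*{Appendix}
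\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1 Proof of Proposition \ref{p:look}}

Since $V(\cdot,k)\ge C_k$, we have $w(s,k;0)\ge r(s,k)+\beta C_k$. This exceeds $C_k$ if $r(s,k)>(1-\beta)C_k$.

Conversely, suppose $w(s,k;0)>C_k$, and let $t$ maximize $V(\cdot,k)$ on $\{s,\dots,S\}$. Then $V(t,k)>C_k$, and every transition from $t$ stays in $\{s,\dots,S\}$. Hence $V(t,k)=w(t,k;0)\le r(t,k)+\beta V(t,k)$, and
\[
r(s,k)\ge r(t,k)\ge(1-\beta)V(t,k)>(1-\beta)C_k. \tag*{$\square$}
\]

\subsection*{A.2 Proof of Lemma \ref{l:match}}

\emph{Case (KL).} Let $X\le Y$ be an ordered coupling of $\hat p_x$ and $\hat p_y$, and put $L=p(X)/\hat p_x(X)$. Since $p$ vanishes wherever $\hat p_x$ does, $p(j)=\E[L\mathbf 1_{\{X=j\}}]$. Define the probability vector
\[
q(j)=\E[L\mathbf 1_{\{Y=j\}}].
\]
Then $p\preceq q$, because $L\ge0$ and $X\le Y$. Also, $q$ vanishes wherever $\hat p_y$ does, and $q(Y)/\hat p_y(Y)=\E[L\mid Y]$. By Jensen's inequality,
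\[
D(q\|\hat p_y)=\E\,\phi\big(\E[L\mid Y]\big)\le\E\,\phi(L)=D(p\|\hat p_x)\le\theta .
\]

\emph{Case (IM).} Let $q$ maximize the mean $\sum_j jq(j)$ over the compact set $\cU_y$, and fix $i\in\cS$. Either $q(j)=\underline p_y(j)$ for all $j<i$, or $q(j)=\bar p_y(j)$ for all $j\ge i$. Otherwise, moving a little mass from an index below $i$ to an index at least $i$ would raise the mean within $\cU_y$. By (IM), the two alternatives give, respectively,
\[
\sum_{j<i}q(j)\le\sum_{j<i}\underline p_x(j)\le\sum_{j<i}p(j)
\qquad\text{and}\qquad
\sum_{j\ge i}q(j)\ge\sum_{j\ge i}\bar p_x(j)\ge\sum_{j\ge i}p(j).
\]
Either one is the inequality at $i$ required for $p\preceq q$. \hfill$\square$

\subsection*{A.3 Proof of Proposition \ref{p:mono}}

Let $\delta=\sup_{x\le y}\,[V(y)-V(x)]$, which is finite and nonnegative. We claim that
\begin{equation}\label{e:defect}
w(y;a)\le w(x;a)+\beta\delta\qquad\text{for all } x=(s,k)\le y=(t,l) \text{ and all } a.
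\end{equation}
This is clear for $a=2$, and for $a=1$ because $(0,k+1)\le(0,l+1)$. For $a=0$, take any $p\in\cU_x$, the law $q\in\cU_y$ from Lemma \ref{l:match}, and an ordered coupling $X\le Y$ of $p$ and $q$. Since $(X,k)\le(Y,l)$,
\[
w(y;0)\le r(y)+\beta\,\E V(Y,l)\le r(x)+\beta\,\E V(X,k)+\beta\delta .
\]
Taking the infimum over $p$ proves the claim. Maximizing \eqref{e:defect} over $a$ gives $V(y)-V(x)\le\beta\delta$. Thus $\delta\le\beta\delta$, and $\delta=0$. \hfill$\square$

\subsection*{A.4 Proof of Theorem \ref{t:main}}

We have $r(S,k)\le r(S,0)<(1-\beta)c_s\le(1-\beta)C_k$, so $s_k\in\cS$. By Proposition \ref{p:look} and the monotonicity of $r$, waiting is optimal for $s<s_k$, and $V(s,k)=C_k$ for $s\ge s_k$. By Proposition \ref{p:mono}, $R_k$ is non-increasing. Hence $C_k=R_k$ for $k<k^*$ and $C_k=c_s$ for $k\ge k^*$, which proves that the policy is optimal.

If $k^*$ is finite, this policy scraps in $(S,k^*)$. If scrapping is optimal in some $(s,k)$, then $R_k\le c_s$, so $k^*\le k$. \hfill$\square$

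\begin{remark}
The form of the policy, without the formula for $s_k$, survives if irreversibility is weakened to absorption at $S$. Appendices A.2 and A.3 do not use irreversibility, and \eqref{e:defect} with $\delta=0$ shows that $w(\cdot,k;0)$ is non-increasing. Appendix A.1 still applies at $s=S$ and gives $w(S,k;0)\le C_k$. One then takes $s_k=\min\{s:w(s,k;0)\le C_k\}$.
\end{remark}

\subsection*{A.5 Proof of Theorem \ref{t:k}}

Write $v=V(0,k+1)$.

(a) We may assume $s_{k+1}>0$. Waiting is then optimal in $(0,k+1)$, so Proposition \ref{p:mono} gives $v\le r(0,0)+\beta v$. Together with $c_s\le V(0,k+2)\le v$, this yields $0\le R_k-R_{k+1}\le\Delta$, and therefore $C_k-C_{k+1}\le\Delta$. It follows that
\[
r(s_k,k+1)\le r(s_k,k)-(1-\beta)\Delta\le(1-\beta)(C_k-\Delta)\le(1-\beta)C_{k+1},
\]
which means $s_{k+1}\le s_k$.

(b) For $k\ge k^*$ we have $C_k=C_{k+1}=c_s$. Now use \eqref{e:limits} and $r(s,k+1)\le r(s,k)$.

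(c) By \eqref{e:bellman} and Proposition \ref{p:mono}, $v\le\max\{r(0,k+1)+\beta v,\,-c_r+\beta v,\,c_s\}$. Consequently
\[
\beta v\le\beta\max\Big\{\frac{r(0,k+1)}{1-\beta},\ \frac{-c_r}{1-\beta},\ c_s\Big\}\le c_r+c_s,
\]
that is, $R_k\le c_s$. \hfill$\square$

\subsection*{A.6 Proof of Theorem \ref{t:sens}}

Let $\delta=\max\{0,\sup_x[V_2(x)-V_1(x)]\}$. For $x=(s,k)$ and any $p\in\cU^1_x\subseteq\cU^2_x$,
\[
w_2(x;0)\le r(x)+\beta\sum_jp(j)V_2(j,k)\le r(x)+\beta\sum_jp(j)V_1(j,k)+\beta\delta .
\]
Thus $w_2(x;a)\le w_1(x;a)+\beta\delta$ for $a=0$, and the same bound is immediate for $a=1,2$. Hence $\delta\le\beta\delta$, so $V_2\le V_1$. It follows that $R^2_k\le R^1_k$ and $C^2_k\le C^1_k$, and \eqref{e:limits} gives (a) and (c). For $k\ge k_1^*\ge k_2^*$ we have $C^1_k=C^2_k=c_s$, which gives (b). \hfill$\square$

\end{document}
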